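# Resource-Constrained Project Scheduling with Time Windows: A Short Correctness Proof for Branching by Dynamic Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fest, Möhring, Stork, and Uetz devised a branch-and-bound scheme for resource-constrained project scheduling with minimal and maximal time lags, in which resource conflicts are settled by raising release dates. Their main theorem states that, for integral processing times and time lags and a given upper bound on the optimal makespan, the scheme finds an optimal schedule in finitely many steps. We give a shorter, self-contained proof based on two standard observations. First, the updated schedule is a maximum of solutions of the temporal constraints, and hence is a solution itself. Second, a branch that stays below a given feasible schedule can be read off from a single time period of that schedule. The proof also covers the refined release date updates of Fest et al. Like the original proof, it does not treat their preprocessing and dominance rules.

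## 1 Introduction

In many planning problems, jobs compete for scarce machines or personnel, while their start times must keep prescribed minimal and maximal distances from each other. The task of finishing such a project as early as possible is denoted $PS|temp|C_{\max}$ in the classification of Brucker, Drexl, Möhring, Neumann, and Pesch (1999). Even deciding whether a feasible schedule exists is NP-hard (Bartusch, Möhring, and Radermacher 1988).

One family of exact algorithms first ignores the resources and then removes resource conflicts one at a time. Bartusch et al. (1988) and De Reyck and Herroelen (1998) do so by adding precedence constraints, and Schwindt (1998) by adding disjunctive precedence constraints. Fest, Möhring, Stork, and Uetz (1998) only raise release dates. A node of their enumeration tree is therefore just a vector of start times, but a conflict that has been settled may return. Their main theorem (Theorem 2 of their paper) shows that the scheme is nevertheless exact.

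We prove this theorem from the definitions, together with the two results on which it rests. The original proof is the only one we know for this scheme, and we simplify it in three places.

- Fest et al. store release dates in the distance matrix, which can destroy some triangle inequalities, and verify the updated schedule by contradiction in three cases. We keep the matrix fixed and observe that the update is a maximum of solutions. No cases remain.
- To find the right branch, they sort the conflicting jobs and select a shortest prefix with a non-overlap property. The existence of that prefix rests on the Helly property of intervals. We take the jobs that are in process in one time period.
- They prove separately that this branch is feasible and that it stays below the target schedule, and they need a further argument by contradiction for the refined update. Here all three facts follow directly from one chain of inequalities, (6) below.

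We claim no novelty for the tools. That solutions of difference constraints are closed under translations and maxima is a basic fact of max-plus algebra; see Butkovič (2010), and Krivulin (2015) for max-plus methods in project scheduling. Minimal delaying alternatives were used by Demeulemeester and Herroelen (1992). The last inequality of (6), in which one job precedes all delayed jobs, is the principle behind the *minimal delaying modes* of De Reyck and Herroelen (1998); see also Neumann, Schwindt, and Zimmermann (2003). We obtain it by looking at the interval that ends first, as in the textbook proof of the Helly property. The domination invariant and the termination argument are those of Fest et al. Our contribution is the shorter derivation, which uses none of these works as a black box.

Section 2 fixes the notation. Section 3 states the procedure and gives the proofs, with results numbered as in Fest et al. (1998). Section 4 contains some final remarks.

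## 2 Model and Notation

The jobs form the set $V=\{0,\dots,n+1\}$ and have integral processing times $p_j\ge 0$. The dummy jobs $0$ and $n+1$, with $p_0=p_{n+1}=0$, mark the start and the end of the project. The time lags are integers and are viewed as arc lengths of a digraph on $V$. A cycle of positive length rules out every schedule and is detected by a longest path computation, so we assume that there is none. Let $d_{ij}\in\mathbb Z\cup\{-\infty\}$ be the length of a longest path from $i$ to $j$. The *distance matrix* $D=(d_{ij})$ satisfies

$$d_{jj}=0\qquad\text{and}\qquad d_{ik}\ge d_{ij}+d_{jk}\qquad\text{for all } i,j,k\in V. \tag{1}$$

The role of the dummy jobs is expressed by $d_{0j}\ge0$ and $d_{j,n+1}\ge p_j$ for all $j$. The matrix $D$ is never modified.

Call a vector $x\in(\mathbb Z\cup\{-\infty\})^V$ a *potential* if

$$x_k\ge x_j+d_{jk}\qquad\text{for all } j,k\in V. \tag{2}$$

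A *time-feasible schedule* is a potential $S\in\mathbb Z^V$ with $S_0=0$. Its *makespan* is $S_{n+1}$, and $0\le S_j\le S_{n+1}$ for all $j$. We say that $S$ *dominates* $X$ if $S\le X$ in every coordinate. By (1), every row of $D$ is a potential. In particular, row $0$ is a time-feasible schedule, the *earliest start schedule* $ES$. By (2) with $j=0$, it dominates all time-feasible schedules.

While in process, job $j$ occupies $r_{jq}\ge0$ units of resource $q$, of which $R_q\ge0$ units are available. A set $F\subseteq V$ is *forbidden* if $\sum_{j\in F}r_{jq}>R_q$ for some $q$. The jobs in process in period $t\in\mathbb Z$ are

$$\mathcal A(S,t)=\{j\in V\mid S_j\le t<S_j+p_j\}.$$

If this set is forbidden, it is a *resource conflict* of $S$. A time-feasible schedule without resource conflicts is *feasible*. A *minimal delaying alternative* $\mathcal M\to\mathcal N$ splits a conflict into an inclusion-maximal non-forbidden subset $\mathcal M$ and the remainder $\mathcal N$, which is necessarily non-empty.

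## 3 The solution procedure

### 3.1 The branching rule

Let $S$ be a time-feasible schedule and let $\mathcal M\to\mathcal N$ be a minimal delaying alternative for one of its conflicts, with $\mathcal M\ne\emptyset$. The scheme of Fest et al. assigns the release dates

$$\rho_j:=\min_{i\in\mathcal M}\,(S_i+p_i)\qquad\text{for all } j\in\mathcal N, \tag{3}$$

written $d^{new}_{0j}$ in their paper, and computes

$$S^{new}_k:=\max\Bigl\{S_k,\ \max_{j\in\mathcal N}\,(\rho_j+d_{jk})\Bigr\}\qquad\text{for all } k\in V. \tag{4}$$

The alternative is called *feasible* if

$$\rho_j+d_{j0}\le0\qquad\text{for all } j\in\mathcal N. \tag{5}$$

An alternative with $\mathcal M=\emptyset$ counts as infeasible.

**Algorithm 1.** The input is an instance and an integer $T\ge0$.

1. Set $U:=T+1$. Start a list of active nodes with the root $ES$.
2. While the list is non-empty, remove any node $S$ from it.
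   - If $S$ has no conflict and $S_{n+1}<U$, store $S$ and set $U:=S_{n+1}$.
   - If $S$ has conflicts, choose any one of them. For each of its feasible minimal delaying alternatives, compute $S^{new}$, and add it to the list as a child of $S$ if $LB(S^{new})<U$.
3. Return the schedule stored last, or "infeasible" if none was stored.

Here $LB(S)\ge S_{n+1}$ is any lower bound on the makespans of those feasible schedules $X\ge S$ that satisfy $X_{n+1}<U$. The choice $LB(S)=S_{n+1}$ is always valid.

### 3.2 Updating time-feasible schedules

**Theorem 1.** *Let $S$ be time-feasible, let $\emptyset\neq\mathcal N\subseteq V$, and let $\rho_j$, $j\in\mathcal N$, be integers. A time-feasible schedule $X\ge S$ with $X_j\ge\rho_j$ for all $j\in\mathcal N$ exists if and only if (5) holds. In that case $S^{new}$ is the point-wise least such schedule, and (4) computes it in time $\Theta(|\mathcal N|\,n)$.*

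*Proof.* Any such $X$ satisfies $X_k\ge X_j+d_{jk}\ge\rho_j+d_{jk}$ for all $j\in\mathcal N$ and $k\in V$. This gives $X\ge S^{new}$ and, for $k=0$, it gives (5).

Conversely, the inequalities (2) are preserved by adding a constant to all coordinates and by taking point-wise maxima. So $S^{new}$, the maximum of $S$ and of shifted rows of $D$, is a potential. It satisfies $S^{new}\ge S$ and $S^{new}_j\ge\rho_j+d_{jj}=\rho_j$ for $j\in\mathcal N$, and (5) says exactly that $S^{new}_0=0$. Finally, (4) consists of $n+2$ maxima of $|\mathcal N|+1$ terms each. □

By induction, every node is the least time-feasible schedule that obeys all release dates assigned on its path from the root. The condition $X\ge S$ is thus equivalent to the accumulated constraints with which Fest et al. work.

### 3.3 Correctness of the scheme

**Lemma 1.** *Let $S$ be a time-feasible schedule that dominates a feasible schedule $S^*$. Then every conflict $F$ of $S$ has a feasible minimal delaying alternative for which $S^{new}$ dominates $S^*$.*

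*Proof.* Let $i$ be a job of $F$ that completes first in $S^*$, say at time $c=S^*_i+p_i$. The set $F\cap\mathcal A(S^*,c-1)$ is not forbidden, because $S^*$ is feasible. It contains $i$, because jobs in a conflict have positive processing times. Extend it to a maximal non-forbidden subset $\mathcal M$ of $F$, and put $\mathcal N=F\setminus\mathcal M$.

In $S^*$, a job of $\mathcal N$ completes at time $c$ or later but is not in process in period $c-1$. So it starts at time $c$ or later. Hence

$$\rho_j\ \le\ S_i+p_i\ \le\ S^*_i+p_i\ \le\ S^*_j\qquad\text{for all } j\in\mathcal N. \tag{6}$$

Theorem 1 with $X=S^*$ now yields both (5) and $S^{new}\le S^*$. □

**Theorem 2.** *For every instance as in Section 2, and for any choice of nodes and conflicts, Algorithm 1 stops after finitely many steps. It returns an optimal schedule if some feasible schedule has makespan at most $T$, and "infeasible" otherwise.*

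*Proof.* By Theorem 1, all nodes are time-feasible, so all stored schedules are feasible.

A child that arises from the conflict $\mathcal A(S,t)$ satisfies $S^{new}\ge S$, and $S^{new}_j\ge\rho_j>t\ge S_j$ for $j\in\mathcal N$. The sum of the start times, a non-negative integer, therefore grows from parent to child. Below the root it is at most $(n+1)T$. Since every node has finitely many children, the algorithm stops.

Let $\bar U$ be the final, and thus smallest, value of $U$. Suppose that a feasible schedule $S^*$ has $S^*_{n+1}<\bar U$. The root dominates $S^*$, so there is a last node $S$ removed from the list that dominates $S^*$. This node has a conflict, since otherwise $\bar U\le S_{n+1}\le S^*_{n+1}$. Lemma 1 provides a feasible alternative with $S^{new}\le S^*$. As $LB(S^{new})\le S^*_{n+1}<U$, the node $S^{new}$ enters the list and is removed after $S$, a contradiction.

So no feasible schedule has makespan below $\bar U$. Either $\bar U\le T$ is the makespan of the returned schedule, or nothing was stored and $\bar U=T+1$. □

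### 3.4 Refined release dates

Fest et al. also propose larger release dates than (3). For each job $j$, let $\Delta_j\subseteq\mathbb Z$ be a *valid domain*, that is, a set which contains the start time of $j$ in every feasible schedule of makespan at most $T$. Put $\mathcal M'=\{i\in\mathcal M\mid p_i+d_{ji}\le0\text{ for all }j\in\mathcal N\}$ and

$$\rho_j:=\min\Bigl\{s\in\Delta_j\ \Big|\ s\ge\min_{i\in\mathcal M'}\,(S_i+p_i)\Bigr\}\qquad\text{for all } j\in\mathcal N. \tag{7}$$

An alternative counts as infeasible if one of these minima ranges over the empty set. This is update (7) of their paper, and the choice $\Delta_j=\mathbb Z$ gives their update (6).

**Corollary 1.** *For any valid domains, Theorem 2 remains true when (3) is replaced by (7).*

*Proof.* We still have $\rho_j>t$, so the algorithm stops. Lemma 1 is needed only for schedules $S^*$ of makespan at most $T$, and its proof uses (3) only to obtain $\rho_j\le S^*_j$. The last two inequalities of (6) do not depend on (3). They give

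$$p_i+d_{ji}\ \le\ S^*_j+d_{ji}-S^*_i\ \le\ 0\qquad\text{and}\qquad S_i+p_i\le S^*_j$$

for all $j\in\mathcal N$. Hence $i\in\mathcal M'$, and $s=S^*_j$ is admissible in (7). Thus $\rho_j\le S^*_j$ again. □

## 4 Concluding Remarks

The proof separates the two kinds of constraints. The update of a schedule rests on the triangle inequality (1), which makes the rows of $D$ potentials. The resources enter only through the facts that the empty set is not forbidden and that subsets of non-forbidden sets are not forbidden. The results therefore hold for any family of forbidden sets with these two properties.

The algorithm itself is unchanged, and the bound $(n+1)T$ on the depth of the enumeration tree is only pseudo-polynomial. The preprocessing and dominance rules in Section 4 of Fest et al. (1998) are accelerations which they justify separately from the main theorem, and we make no claim about them.
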